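# Learn Instance Labels from Dependent Bags: Optimal Rates for Stationary Data with Separated Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multiple Instance Learning* (MIL) provides one label per bag, while segmentation and event detection need one prediction per instance. Peng and Zhang estimate the instance-level risk without bias if the class prior is known and negative instances are distributed alike in all bags. We replace both conditions by geometric ones. Bags are rectangular crops of a stationary sequence or image, with sizes drawn independently of the content. Instances in a bag may be strongly dependent, and the prior is unknown.

For separated objects, we determine the statistical cost of bag labels for every finitely supported distribution of bag sizes, in every dimension. It is the value $V$ of an explicit convex program. From $n$ independent bags, the best worst-case variance of an unbiased estimate of the normalized, label-dependent part of the risk is exactly $V/n$. For large $n/d$, the minimax excess risk over classes of VC dimension $d$ is $\Theta(\sqrt{Vd/n})$. If $V=\infty$, as it is for any single bag size other than one instance, a class of two classifiers is already unlearnable.

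If the sides are independent and uniform on $\{k,\dots,2k\}$, with $k\ge3$, the rate for $n\ge d$ is $\Theta(\sqrt{d/n})$ uniformly in $k$. This is the worst-case rate of full annotation. If a fraction $\gamma$ of the sites violates separation, the rate becomes $\Theta(\sqrt{d/n}+\gamma)$.

## 1 Introduction

In an MIL task, training examples come in bags, and a bag is labeled positive when at least one of its instances is positive. An annotator may report that a clip contains a bird call, or that a tile contains a lesion, without marking where. The user often wants a classifier for the individual frames or pixels.

Most MIL methods pool the instances of a bag and minimize a bag-level loss, which need not make the instance predictions accurate. Peng and Zhang [2019] minimize an estimate of the instance-level risk instead. Their analysis takes the instances to be i.i.d. and the class prior to be known. In particular, a negative instance must have the same distribution in positive and negative bags.

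These conditions exclude the main difficulty of segmentation, which is context. The water around a duck is negative, but it occurs mostly in positive bags. A learner that compares positive bags with negative bags will assign it to the duck, however much data it has.

In this work, we show that two other pieces of information can resolve this confusion: the position of an instance in its bag, and the size of the bag. Our estimator gives each instance the label of its bag and a signed weight that depends only on these two quantities. We assume that bags are independent crops of stationary data, with sizes independent of the content. The contributions are as follows:

- For separated objects, we estimate the instance-level risk without bias, for any integrable loss, whenever a number $V$ determined by the bag sizes is finite. No prior or mixing condition is needed. The worst-case variance of the label-dependent part is exactly optimal (Theorem **1**).
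- For widely varied bag sizes, we prove the minimax rate $\sqrt{d/n}+\gamma$ over all stationary data in which at most a fraction $\gamma$ of the sites violates separation. The constants do not depend on how large the bags are (Theorem **2**).
- For separated objects and every finitely supported size distribution, we prove the large-sample minimax rate $\sqrt{Vd/n}$ (Theorem **3**). We also describe which sizes give $V<\infty$. For example, square crops larger than one pixel need four different sizes, and four consecutive sizes within the separation scale suffice (Theorem **4**).

## 2 Related Work

Guarantees for MIL concern either the bag level or the instance level. At the bag level, Sabato and Tishby [2012] allow arbitrary dependence and obtain bounds that grow only polylogarithmically with the bag size. These bounds do not control instance errors.

At the instance level, Blum and Kalai [1998] reduce MIL with i.i.d. instances to learning with one-sided noise. Doran and Ray [2016] allow dependence, but use deterministic instance labels and require each negative instance to occur often enough in negative bags. The closest work is Peng and Zhang [2019], whose estimator has the form used in positive-unlabeled learning [du Plessis et al., 2014]. Neither their model nor our separated model contains the other, since i.i.d. positives can fall close together.

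For localization, Choe et al. [2020] show that even the exact posterior of the image label given a patch can rank background above foreground. Martinsson et al. [2025] compute the label accuracy lost by annotating fixed-length segments of recordings with separated events. We show when such losses can be removed, and at what cost.

Several ingredients are classical. Lemma 1 is a lattice form of the additivity of the Euler characteristic, which underlies the inversion formula of Schapira [1995]. That windows cannot see narrow gaps is basic to mathematical morphology [Matheron, 1975]. Our lower bound follows the hardest-subproblem idea of Donoho and Liu [1991]. The word condition in Theorem 4 belongs to the theory of Guibas and Odlyzko [1981]. To our knowledge, the estimator and the characterization by $V$ are new.

## 3 Preliminaries and Problem Statement

### 3.1 Multiple Instance Learning on a Lattice

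Let $(X_t,Y_t)_{t\in\mathbb Z^D}$ be a random field of instances $X_t\in\mathcal X$ and labels $Y_t\in\{0,1\}$. Sequences have $D=1$ and images have $D=2$. An instance may be a whole patch around its site. We assume that the field is *stationary*: its law is invariant under translations. Any finite collection of images gives such a field if we pick an image, pad it with blank negative sites, repeat it periodically and shift it uniformly.

A *box* is a product of integer intervals, and its label is $B(W)=\max_{t\in W}Y_t$. For a size $s=(s_1,\dots,s_D)$, let $W_s=\prod_j\{0,\dots,s_j-1\}$. Its corners are
$$e_c(s)=\big(c_j(s_j-1)\big)_{j\le D},\qquad c\in\{0,1\}^D .$$

Let $\nu$ be a known distribution on sizes with finite support $S$. A training bag is
$$\big(s,\ (X_t)_{t\in W_s},\ B(W_s)\big),$$
where $s\sim\nu$ is independent of the field. The learner receives $n$ independent bags.

### 3.2 Gaps and Separated Objects

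Fix a scale $K\ge1$. A box or a size is *small* if all its sides are at most $K$. A site $t$ *lies in a gap* if, for some small box $W\ni t$ and some axis $j$, the box contains positive sites $u$ with $u_j<t_j$ and with $u_j>t_j$, but none with $u_j=t_j$. For $D=1$, this means that $t$ belongs to a negative run of length at most $K-2$.

Let $\mathcal P_\gamma$ be the set of stationary fields in which the origin lies in a gap with probability at most $\gamma$. We call the fields in $\mathcal P_0$ *separated*. A field is separated if the positive sites of each small box are connected, with diagonal neighbors counted as adjacent. Pixelated convex objects at mutual $\ell_\infty$ distance at least $K$ are an example. Nothing is assumed about the relation between features and labels.

### 3.3 Instance-level Risk Minimization

For a loss $L$ and a predictor $f$, let $R_L(f)=\mathbb E\,L(f(X_0),Y_0)$. Write $R$ for the risk under the 0–1 loss. The minimax excess risk of a class $\mathcal H$ of binary classifiers is
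$$\mathcal E_n(\mathcal H,\gamma)=\inf_{\hat h}\ \sup_{P\in\mathcal P_\gamma}\Big(\mathbb E\,R(\hat h)-\inf_{h\in\mathcal H}R(h)\Big).$$
The first infimum includes randomized and improper learners. We assume that function classes are pointwise separable, so that suprema are measurable. The letter $C$ denotes universal constants.

## 4 Methodology

Consider a sequence in which site $0$ does not lie in a gap. For a small interval $[-l,r]$ containing $0$,
$$Y_0=B([-l,0])+B([0,r])-B([-l,r]).$$
The learner never sees these three labels together. By stationarity, however, the correlation of each with a function of $X_0$ can be estimated from different bags. The following definition extends this observation to all sizes and dimensions.

Let $a=(a_{s,t})_{s\in S,\,t\in W_s}$ be real weights that vanish unless $s$ is small. We call $a$ *balanced* if
$$\sum_{s,t}\nu_s\,a_{s,t}\,\mathbb I\{e_c(s)-t=u\}=\mathbb I\{u=0\}\qquad\text{for all }c\in\{0,1\}^D,\ u\in\mathbb Z^D. \tag{1}$$
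Summing over $u$ gives $\sum_{s,t}\nu_sa_{s,t}=1$. Define
$$U(a)=\max_s\sum_t|a_{s,t}|,\qquad V(a)=\max_{\omega\in[-\pi,\pi]^D}\sum_s\nu_s\Big|\sum_t a_{s,t}e^{i\omega\cdot t}\Big|^2,$$
$$V=\min\{V(a):a\text{ is balanced}\}. \tag{2}$$
We set $V=\infty$ if (1) has no solution. Otherwise (2) is a finite-dimensional convex program. Its minimum is attained because $V(a)\ge\sum\nu_sa_{s,t}^2$ by Parseval's identity. Taking $\omega=0$ shows that $V\ge1$.

### 4.1 Estimate $R_L$ without Independence or Class Prior

Write $\mathbb P_n$ for the average over the training bags, and $B$ for a bag's label. The proposed estimator is
$$\hat R_L(f)=\mathbb P_n\sum_{t\in W_s}a_{s,t}\,L(f(X_t),B). \tag{3}$$

Put $L_y(x)=L(f(x),y)$ and $g=(L_1-L_0)/2$. Since $L_y=(L_0+L_1)/2+(2y-1)g$, the labels enter the risk only through
$$\theta(g)=\mathbb E\,(2Y_0-1)g(X_0).$$
The corresponding part of (3) is $\hat\theta(g)=\mathbb P_n(2B-1)\sum_ta_{s,t}g(X_t)$.

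**Theorem 1.**

*(a) Let $a$ be balanced and let the field be separated. Then $\mathbb E\hat R_L(f)=R_L(f)$ whenever $L_0(X_0)$ and $L_1(X_0)$ are integrable. For square-integrable $g$, the estimate $\hat\theta(g)$ is unbiased and*
$$\operatorname{Var}\hat\theta(g)\le V(a)\,\mathbb E g(X_0)^2/n .$$

*(b) Let $\mathcal X=\mathbb R$ and $g(x)=x$, and consider the separated fields with $\mathbb EX_0^2\le1$. Every estimator that is unbiased for $\theta(g)$ on this class has worst-case variance at least $V/n$. If $V=\infty$, no such estimator exists.*

Part (b) covers nonlinear estimators and estimators that combine several bags. It is proved in Appendix B. Part (a) rests on a deterministic identity.

**Lemma 1.** *If $a$ is balanced and the origin does not lie in a gap, then*
$$\bar Y:=\sum_{s,t}\nu_sa_{s,t}\,B(W_s-t)=Y_0 .$$

*Proof.* Let $W\ni0$ be a small box and let $j$ be an axis. Let $W^-$, $W^+$ and $W^0$ be the parts of $W$ with $u_j\le0$, $u_j\ge0$ and $u_j=0$. Then
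$$B(W)=B(W^-)+B(W^+)-B(W^0).$$
Indeed, if $B(W^0)=1$, all four labels equal one. If $B(W^0)=0$, at most one of $W^-$ and $W^+$ is positive.

Apply this identity along each axis in turn. It writes $B(W)$ as a signed sum of $3^D$ labels, each belonging to a box determined by a single corner of $W$. Hence there are functions $\varphi_c$, depending on $Y$ but not on $W$, such that
$$B(W)=\sum_c\varphi_c(\text{corner $c$ of }W).$$
By (1), $\bar Y=\sum_c\varphi_c(0)=B(\{0\})=Y_0$. ∎

*Proof of Theorem 1(a).* Translating each term by $-t$ and using stationarity gives
$$\mathbb E\hat R_L(f)=\sum_{s,t}\nu_sa_{s,t}\,\mathbb E\,L\big(f(X_0),B(W_s-t)\big)=\mathbb E\big[L_0(X_0)+\bar Y\,(L_1-L_0)(X_0)\big]. \tag{4}$$
By Lemma 1 this equals $R_L(f)$. The same computation applies to $\hat\theta(g)$.

The function $t\mapsto\mathbb E\,g(X_0)g(X_t)$ is positive definite. By Herglotz's theorem it is the Fourier transform of a positive measure $\mu$ of mass $\mathbb Eg(X_0)^2$. Therefore
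$$\mathbb E\Big(\sum_ta_{s,t}g(X_t)\Big)^2=\int\sum_s\nu_s\Big|\sum_ta_{s,t}e^{i\omega\cdot t}\Big|^2d\mu(\omega)\le V(a)\,\mathbb Eg(X_0)^2. \tag{5}$$
Since $(2B-1)^2=1$, the variance bound follows. ∎

**Remark 1.** The estimator of Peng and Zhang can be inconsistent on separated data, even with the true prior $\pi_0=P(Y_0=0)$. Take a randomly shifted sequence of period $4K$ with one positive site per period. Let the preceding site be negative and carry a distinctive feature, the *cue*. Let the bag sizes lie in $[k,K]$, with $k\ge3$.

The cue has frequency $1/(4K)$. It occurs in a negative bag only in the last position, so its frequency among the instances of negative bags is at most $1/(3kK)$. Labeling it positive changes the limit of their 0–1 objective by
$$-P(\text{cue})+2\pi_0P(\text{cue}\mid\text{negative bag})\le\frac1{4K}\Big(\frac8{3k}-1\Big)<0 .$$
Their minimizer thus assigns the context to the object.

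### 4.2 Consistency with Varied Bag Sizes

In the *uniform design*, the sides are independent and uniform on $\{k,\dots,k+m\}$, where $k\ge3$, $m\ge1$ and $K=k+m$. Put $\kappa=1+(k-1)/m$.

For $D=1$, define a probability distribution $\rho$ on the integers by
$$\rho(k+j)=\frac{6j(m+1-j)}{m(m+1)(m+2)}\quad(1\le j\le m),$$
and set
$$\nu_sa_{s,t}=\rho(s)\big(\mathbb I\{t=0\}+\mathbb I\{t=s-1\}\big)+\rho(s+1)-\rho(s). \tag{6}$$
The right side vanishes for $s\notin S$. Its sum over $s>t$ is $1$ for $t=0$, and telescopes to $0$ for $t\ge1$. This is (1) for $c=0$. The case $c=1$ follows from the symmetry $t\mapsto s-1-t$. Moreover,
$$U(a)\le\frac{6}{m(m+2)}\Big(\frac{(m+1)^2}2+m(k+m)\Big)\le10\kappa .$$
For general $D$, take the product of these weights over the axes. It is balanced and has $U(a)\le(10\kappa)^D$.

For a function class $\mathcal G$, let $\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|n^{-1}\sum_r\sigma_rg(X^{(r)})|$. Here the $\sigma_r$ are independent uniform signs and the $X^{(r)}$ are independent copies of $X_0$. The next two theorems are proved in Appendices A and B.

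**Theorem 2.**

*(a) Let $a$ be balanced, $0\le L\le M$ and $P\in\mathcal P_\gamma$. For any class $\mathcal F$ of predictors,*
$$\mathbb E\sup_{f\in\mathcal F}|\hat R_L(f)-R_L(f)|\le U(a)\Big(M\gamma+2\sum_{y=0}^1\mathfrak R_n\{L(f(\cdot),y):f\in\mathcal F\}\Big).$$

*(b) In the uniform design, for every $\mathcal H$ of VC dimension $d\ge2$, every $n\ge1$ and every $\gamma\in[0,1]$,*
$$C_D^{-1}\min\Big\{1,\ \kappa^D\sqrt{d/n}+\gamma\Big\}\le\mathcal E_n(\mathcal H,\gamma)\le C_D\,\kappa^D\Big(\sqrt{d/n}+\gamma\Big).$$
*The constant $C_D$ depends only on $D$. A minimizer of (3) with the 0–1 loss and the weights above attains the upper bound.*

For $m\ge k$ we have $\kappa<2$, so the rate for $n\ge d$ is $\sqrt{d/n}+\gamma$, whatever the bag size. Fields that are constant in $t$ are separated, so fully annotated bags also have worst-case rate $\sqrt{d/n}$. This comparison concerns the worst case. On nearly independent data, full annotation is more informative.

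**Remark 2.** Nonconvex objects can have gaps, but the estimator may still have an exact target. Let $D=2$ in the uniform design. Suppose that each object is connected and fits in a $k\times k$ box, and that the bounding boxes are at $\ell_\infty$ distance at least $K$. Then (3) is unbiased for the risk against the *orthogonal convex hulls* of the objects.

To see this, repeatedly fill a row or column segment between two positive sites of one object. A bag that meets the segment contains one of its ends, so no bag label changes. The process ends with the hull, a connected set whose rows and columns are intervals. Cutting such a set by an axis-parallel half-plane keeps it connected, since an excursion can be replaced by a path along the boundary line. Its intersection with any box is therefore connected, and Theorem 1 applies to the filled field.

### 4.3 Determine the Rate of Every Size Distribution

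We now allow any finitely supported $\nu$, including sizes that are not small.

**Theorem 3.** *If $V<\infty$, there is $n_0=n_0(\nu,K)$ such that for all $d\ge1$ and $n\ge n_0d$,*
$$\frac1{19}\sqrt{\frac{Vd}n}\ \le\ \sup_{\mathcal H}\mathcal E_n(\mathcal H,0)\ \le\ C\sqrt{\frac{Vd}n}.$$
*The supremum is over instance spaces and classes of VC dimension at most $d$. A minimizer of (3), with the 0–1 loss and optimal weights from (2), attains the upper bound.*

*If $V=\infty$, some class of two classifiers satisfies $\inf_n\mathcal E_n(\mathcal H,0)>0$.*

The constants $1/19$ and $C$ do not depend on $D$, $K$ or $\nu$. Thus a size distribution permits learning of all VC classes on separated data exactly when it permits unbiased risk estimation. Only small sizes enter (2), so bags large enough to span two separated objects do not improve the worst-case rate.

## 5 Choose Bag Sizes

Let $S_0$ be the set of small sizes in $S$. By linear algebra, (1) has no solution exactly when there are functions $\lambda_c:\mathbb Z^D\to\mathbb R$ with
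$$\sum_c\lambda_c(e_c(s)-t)=0\quad(s\in S_0,\ t\in W_s),\qquad\sum_c\lambda_c(0)\ne0. \tag{7}$$
In particular, $V=\infty$ if $S_0$ is empty. A word has a *border* of length $s$ if its first $s$ letters equal its last $s$ letters.

**Theorem 4.** *Let $S_0$ be nonempty.*

*(a) For $D=1$, we have $V<\infty$ if and only if every word of length $\max S_0$ with borders of all lengths in $S_0$ begins and ends with the same letter. For $S_0=\{k,k+m\}$ with $m\ge1$, this holds if and only if $m$ divides $k-1$.*

*(b) Suppose that $S_0$ consists of cubes of side at least 2. If it has fewer than $2^D$ elements, then $V=\infty$. If it contains $2^D$ consecutive side lengths, then $V<\infty$.*

*(c) If $S_0$ consists of one size other than $(1,\dots,1)$, then $V=\infty$.*

For example, when $K\ge20$, clips of lengths 10 and 19 permit learning, while clips of lengths 10 and 20 do not.

*Proof.* (a) Let $N=\max S_0$ and $w_t=\lambda_0(-t)$ for $0\le t<N$. The equations of (7) for size $N$ say that $\lambda_1(r)=-w_{N-1-r}$. Those for size $s$ then say that $w_t=w_{N-s+t}$ for $0\le t<s$, which is a border of length $s$. The last condition reads $w_0\ne w_{N-1}$. For two sizes, the words in question are those of length $k+m$ and period $m$. Their ends must agree exactly when $m\mid k-1$.

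(b) Put $F(\ell,t)=\sum_c\lambda_c(\ell c-t)$ on the cone $\{(\ell,t):t\in\{0,\dots,\ell\}^D\}$. Condition (7) says that $F$ vanishes at each level $\ell$ for which $\ell+1$ is an available side, while $F(0,0)\neq0$.

The shift $\mathsf T_c:(\ell,t)\mapsto(\ell+1,t+c)$ maps the cone into itself and fixes the $c$-th summand. Hence $\prod_c(1-\mathsf T_c)F=0$. This expresses each level of $F$ through the next $2^D$ levels. If $F$ vanishes at $2^D$ consecutive levels, downward induction gives $F(0,0)=0$, so $V<\infty$.

For the other claim, let $p_1,\dots,p_D$ be distinct primes and write $p^u=\prod_jp_j^{u_j}$. The choice $\lambda_c(u)=\xi_cp^u$ gives $F(\ell,t)=p^{-t}\sum_c\xi_c(p^c)^\ell$. A generalized Vandermonde matrix with distinct positive nodes and distinct exponents is invertible. So we can choose $\xi$ to make the last sum equal $1$ at $\ell=0$ and $0$ at any $2^D-1$ given positive levels.

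(c) Choose an axis with $s_j\ge2$. Let $\lambda_{(0,\dots,0)}(u)=1+u_j/(s_j-1)$ and $\lambda_{(1,\dots,1)}(u)=-u_j/(s_j-1)$, and let the other functions vanish. Then (7) holds. ∎

## 6 Conclusion

This work shows that, for crops of stationary data with separated objects, suitable variation in bag size can replace both independence and knowledge of the class prior. One convex program decides whether all VC classes are learnable, supplies the estimator, and gives its optimal variance and large-sample minimax rate. The results are statistical: we have not addressed the cost of minimizing the 0–1 loss, and we report no experiments. Crops chosen according to their content, such as photographs centered on an object, fall outside the model.

## A Proof of the Upper Bounds

We use symmetrization, the contraction principle and Dudley's entropy bound [Boucheron et al., 2013]. We also use the bound of Haussler [1995]: for any measure $Q$ of mass at most one and any $0<r\le1$, a class of VC dimension $d$ has an $L^2(Q)$ cover of radius $r$ and log-cardinality at most $Cd\log(e/r)$. These results imply $\mathfrak R_n\le C\sqrt{d/n}$ for such a class. Write $U=U(a)$.

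### A.1 Theorem 2

Always $|\bar Y-Y_0|=|\sum\nu_sa_{s,t}(B(W_s-t)-Y_0)|\le U$. By (4) and Lemma 1, the bias of (3) is at most $MU\gamma$.

In each bag, draw a position $I$ with probability proportional to $|a_{s,t}|$, and put $\zeta=\operatorname{sign}(a_{s,I})\sum_t|a_{s,t}|$. If all weights of the bag vanish, put $I=0$ and $\zeta=0$. Then (3) is the conditional expectation, given the bags, of
$$\sum_{y=0}^1\mathbb P_n\,\zeta\,\mathbb I\{B=y\}\,L(f(X_I),y).$$
The pair $(s,I)$ is independent of the field, so $X_I$ has the law of $X_0$. Apply Jensen's inequality and symmetrization, and then contraction to the multipliers $\zeta\,\mathbb I\{B=y\}\in[-U,U]$. This proves (a).

The excess risk of a minimizer is at most $2\sup_h|\hat R(h)-R(h)|$. With $U\le(10\kappa)^D$, this gives the upper bound in (b). ∎

### A.2 Theorem 3

Take weights with $V(a)=V$, and let $F_h=(1-2B)\sum_ta_{s,t}h(X_t)$. Then $\hat R(h)-\mathbb P_nF_h$ does not depend on $h$. Let $\mathcal N(r)$ be the covering number of $\{F_h\}$ in $L^2(\mathbb P_n)$. By Theorem 1(a), symmetrization and Dudley's bound, the expected excess risk is at most
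$$\mathbb E\sup_{h,h'}(\mathbb E-\mathbb P_n)(F_h-F_{h'})\le\frac C{\sqrt n}\,\mathbb E\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr. \tag{8}$$

We bound $\mathcal N$ in two ways. First, Cauchy–Schwarz gives $\mathbb P_n(F_h-F_{h'})^2\le U^2Q(h\ne h')$, where $Q=U^{-1}\mathbb P_n\sum_t|a_{s,t}|\delta_{X_t}$ has mass at most one. Hence
$$\log\mathcal N(r)\le Cd\log(eU/r)\,\mathbb I\{r<U\}\le CdU/r. \tag{9}$$
Second, let $\Delta=\sup_{h,h'}(\mathbb P_n-\mathbb E)(F_h-F_{h'})^2$. By (5),
$$\mathbb P_n(F_h-F_{h'})^2\le V\,P\big(h(X_0)\ne h'(X_0)\big)+\Delta .$$
So for $r\ge2\sqrt\Delta$ we have $\log\mathcal N(r)\le Cd\log(2e\sqrt V/r)\,\mathbb I\{r<2\sqrt V\}$. Splitting the integral in (8) at $2\sqrt\Delta$ bounds it by $C\sqrt d\,(\sqrt V+U^{1/2}\Delta^{1/4})$.

The square function is $2U$-Lipschitz on $[-U,U]$. Symmetrization, contraction and Dudley's bound with (9) therefore give $\mathbb E\Delta\le CU^2\sqrt{d/n}$. By Jensen's inequality, (8) is at most
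$$C\sqrt{d/n}\,\big(\sqrt V+U(d/n)^{1/8}\big).$$
Since $V\ge1$, the claim holds for $n\ge U^8d$. ∎

## B Proof of the Lower Bounds

A *test family* is a family $(P_\varepsilon)_{|\varepsilon|\le\varepsilon_0}$ of separated fields with $\varepsilon_0>0$. Its real-valued feature field $G$ has the same law for all $\varepsilon$, and for all $s\in S$,
$$P_\varepsilon(Y_0=1\mid G_0)=\tfrac12+\varepsilon\psi(G_0),\qquad P_\varepsilon\big(B(W_s)=1\mid G_{W_s}\big)=b_s+\varepsilon T_s\in[\tfrac14,\tfrac34].$$
Here $b_s$ is a constant and $T_s$ is a function of $G_{W_s}=(G_t)_{t\in W_s}$. Put $J=\sum_s\nu_s\mathbb ET_s^2$.

**Lemma 2.** *Given a test family, let $\mathcal H$ consist of the classifiers $h_\sigma(z,x)=\mathbb I\{\sigma_z\psi(x)>0\}$ on $\{1,\dots,d\}\times\mathbb R$, for $\sigma\in\{\pm1\}^d$. Then, with $1/0=\infty$,*
$$\mathcal E_n(\mathcal H,0)\ge\tfrac12\,\mathbb E|\psi(G_0)|\,\min\Big\{\varepsilon_0,\sqrt{d/(44nJ)}\Big\}.$$
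*If $G$ is deterministic and $\psi=1$, the bound holds for every class that shatters $d$ points.*

*Proof.* We use Assouad's method. Let $\varepsilon$ be the minimum above. Draw $Z$ uniformly from $\{1,\dots,d\}$, draw $(G,Y)\sim P_{\sigma_Z\varepsilon}$, and set $X_t=(Z,G_t)$. The Bayes classifier is $h_\sigma$, and any $h$ has excess risk
$$\sum_z\frac{2\varepsilon}d\,\mathbb E\big[|\psi(G_0)|\,\mathbb I\{h(z,G_0)\ne h_\sigma(z,G_0)\}\big].$$
The $z$-th terms for the two values of $\sigma_z$ sum to $2\varepsilon\mathbb E|\psi|/d$.

For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. So the two sample laws that differ in $\sigma_z$ have divergence at most $64n\varepsilon^2J/(3d)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over $\sigma$, each of the $d$ terms therefore has expectation at least $\varepsilon\mathbb E|\psi|/(2d)$. For the last claim, identify $\{1,\dots,d\}$ with the shattered points. ∎

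### B.1 Theorem 2(b)

Let $O$ be uniform on $\{0,\dots,K-1\}^D$. For $I\subseteq\{1,\dots,D\}$, let pattern $I$ label $t$ positive when $t_j\equiv O_j\pmod K$ for all $j\in I$. Its positive sites in a small box form a sub-box or are absent, so it is separated. A small box of size $s$ is positive with probability $\prod_{j\in I}s_j/K$.

Let $\bar\ell=k-1+m/2$, and expand
$$T_s:=\prod_j\Big(1-\frac{s_j-1}{\bar\ell}\Big)=\sum_I\xi_I\prod_{j\in I}\frac{s_j}K,\qquad\sum_I|\xi_I|=\Big(1+\frac{1+K}{\bar\ell}\Big)^D\le4^D .$$
Use each pattern $I\ne\emptyset$ with probability $2^{-D-3}+\varepsilon\xi_I$. Use the all-positive pattern $\emptyset$ with probability
$$\tfrac12-2^{-D-3}\sum_{I\ne\emptyset}K^{-|I|}+\varepsilon\xi_\emptyset .$$
Otherwise make all labels negative.

For $\varepsilon_0=8^{-D-1}$, this is a test family with $G=0$, $\psi=1$ and $b_s\in[1/2,5/8]$. Since $\bar\ell\ge\kappa m/2$,
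$$J=\Big(\frac{m(m+2)}{12\bar\ell^2}\Big)^D\le\kappa^{-2D}.$$
Lemma 2 gives a lower bound of order $\min\{1,\kappa^D\sqrt{d/n}\}$.

For the term $\gamma$, let $\mathcal H$ shatter $\{x_0,x_1\}$. With probability $1-\gamma$, let all instances equal $x_0$ and be negative. Otherwise let all instances equal $x_1$. In one model these are all positive. In a second model they are positive only when $t_1$ lies in a uniformly random residue class modulo $k$.

Both models belong to $\mathcal P_\gamma$, and they give the same law of bags. If a learner predicts 1 at $x_1$ with probability $p$, its excess risks are at least $(1-p)\gamma$ and $p(1-2/k)\gamma\ge p\gamma/3$. One of these is at least $\gamma/4$. Taking the larger of the two lower bounds completes the proof. ∎

### B.2 Construct the Hardest Features

Write $G^w=(G_{w+t})_t$ for a translate of $G$. Given functions $\alpha_c$ of the field, define for each box $W$
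$$A_W=\sum_c\alpha_c\big(G^{\,\text{corner $c$ of }W}\big).$$
Set
$$\psi(G_0)=\mathbb E[A_{\{0\}}\mid G_0],\qquad T_s=\begin{cases}\mathbb E[A_{W_s}\mid G_{W_s}],&s\in S_0,\\0,&s\in S\setminus S_0,\end{cases} \tag{10}$$
and again $J=\sum_s\nu_s\mathbb ET_s^2$.

**Lemma 3.** *Let $0<\delta\le1/10$. There are a stationary field $G$ with $\mathbb EG_0^2=1$ and bounded functions $\alpha_c$ with the following properties. If $V=\infty$, then $J=0$ and $\psi(G_0)=G_0$. If $V<\infty$, then $J>0$ and*
$$\big(\mathbb E\,G_0\psi(G_0)\big)^2\ge(1-\delta)VJ,\qquad\big(\mathbb E|\psi(G_0)|\big)^2\ge VJ/2 .$$

*Proof.* Let $\Lambda=\{-K+1,\dots,K-1\}^D$. This set contains every offset $e_c(s)-t$ with $s\in S_0$ and $t\in W_s$.

Suppose that $V=\infty$. Take $\lambda_c$ as in (7), scaled so that $\sum_c\lambda_c(0)=1$. Let $G$ consist of independent uniform signs, and put $\alpha_c(G)=\sum_{u\in\Lambda}\lambda_c(u)G_{-u}$. For $s\in S_0$ and $t\in W_s$, the coefficient of $G_t$ in $A_{W_s}$ vanishes by (7). Thus $J=0$. The coefficient of $G_0$ in $A_{\{0\}}$ is one, so $\psi(G_0)=G_0$.

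Now suppose that $V<\infty$. For a probability measure $\mu$ on the torus, let
$$Q_\mu(a)=\int\sum_s\nu_s\Big|\sum_ta_{s,t}e^{i\omega\cdot t}\Big|^2d\mu(\omega).$$
This is continuous and convex in $a$. It is continuous and affine in $\mu$, which ranges over a weakly compact convex set. The minimax theorem of Sion [1958] gives $\sup_\mu\inf_aQ_\mu(a)=V$, with the infimum over balanced weights.

Choose $\mu$ with $v:=\inf_aQ_\mu(a)>(1-\delta)V$. Symmetrizing $\mu$ does not change $Q_\mu$, and mixing in a little Lebesgue measure preserves the strict inequality. After both changes, let $G$ be the centered stationary Gaussian field with spectral measure $\mu$. Its finite covariance matrices are invertible, and $Q_\mu(a)=\sum_s\nu_s\mathbb E(\sum_ta_{s,t}G_t)^2$.

Let $a^*$ minimize $Q_\mu$ subject to (1), and put $Z_s=\sum_ta^*_{s,t}G_t$. The Lagrange conditions give multipliers $\lambda_c(u)$, $u\in\Lambda$, with
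$$\mathbb E[G_tZ_s]=\sum_c\lambda_c(e_c(s)-t)\qquad(s\in S_0,\ t\in W_s). \tag{11}$$
Multiplying by $\nu_sa^*_{s,t}$, summing and using (1) gives $v=\sum_c\lambda_c(0)$.

By invertibility, there is a linear function $\alpha_c$ of $(G_t)_{t\in\Lambda}$ with $\mathbb E[\alpha_c(G)G_{-u}]=\lambda_c(u)$ for all $u\in\Lambda$. By stationarity and (11), $A_{W_s}-Z_s$ is uncorrelated with $G_{W_s}$ for $s\in S_0$. These variables are jointly Gaussian, so $T_s=Z_s$ and $J=v$. Likewise $\psi(G_0)=vG_0$. Hence
$$\frac{(\mathbb E\,G_0\psi)^2}J=v>(1-\delta)V,\qquad\frac{(\mathbb E|\psi|)^2}J=\frac{2v}\pi>\frac V2 .$$

Finally, truncate each $\alpha_c$ at a high level. All the quantities above are continuous under $L^2$ convergence of the $\alpha_c$, so the strict inequalities persist. ∎

### B.3 Construct the Labels

**Lemma 4.** *Let $G$ be stationary, let the $\alpha_c$ be bounded, and let $0<q\le1/8$. There is a test family with $\psi$ and $T_s$ as in (10), and with $|b_s-\frac12|\le q$.*

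*Proof.* Let $N\ge K$ be at least every side of every size in $S$, and put $p=2N+1$. Let $O$ be uniform on $\{0,\dots,p-1\}^D$ and independent of $G$. We define several patterns on the lattice $O+p\mathbb Z^D$, using a small real parameter $\tau$. Below, $W$ has sides at most $N$, and "const" depends only on the pattern and the size of $W$.

*The cube pattern.* For each lattice point $u$, make the cube $u+\{0,\dots,N\}^D$ positive, except at its vertices. Given $G$ and $O$, make each vertex $w=u+N(\mathbf 1-c)$ positive independently with probability $\frac12+\tau\alpha_c(G^w)$. All other sites are negative.

The box $W$ meets at most one cube and contains at most one vertex. Its positive sites, if any, form a sub-box with at most one corner removed. So the pattern is separated. The label $B(W)$ depends on the vertex $w$ only when $W$ meets the cube in $w$ alone. This happens exactly when corner $c$ of $W$ equals $w$. A given site is a vertex of type $c$ with probability $p^{-D}$, so
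$$P(B(W)=1\mid G)=\text{const}+\tau p^{-D}A_W. \tag{12}$$

*The pair patterns.* These cancel the signal in the bags that are not small. Fix $s\in S\setminus S_0$ and a bounded function $\beta_s$. Independently for each lattice point $u$, label the two sites $u$ and $u+s-\mathbf 1$ as follows:

- $(1,0)$ and $(0,1)$ each have probability $\frac14+\tau\beta_s(G^u)$;
- $(0,0)$ and $(1,1)$ each have probability $\frac14-\tau\beta_s(G^u)$.

All other sites are negative. A small box contains at most one positive site, so the pattern is separated. The parameter $\tau$ affects $B(W)$ only if $W$ contains both sites of a pair. Thus
$$P(B(W)=1\mid G)=\text{const}+\tau p^{-D}\sum_{u:\ u+W_s\subseteq W}\beta_s(G^u). \tag{13}$$
Define the functions $\beta_s$ in order of increasing volume by
$$\beta_s(G)=-A_{W_s}-\sum_{s'\in S\setminus S_0,\ s'\ne s}\ \sum_{u:\ u+W_{s'}\subseteq W_s}\beta_{s'}(G^u).$$
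They are bounded. Summed over all patterns, the terms containing $\tau$ in (12) and (13) give $\tau p^{-D}A_W$ for every small box $W$, including $\{0\}$. They give zero for $W_s$ with $s\in S\setminus S_0$.

*Centering.* With probability $q$, use one of these patterns chosen uniformly. Otherwise make all labels positive or all labels negative, with probabilities chosen so that $P(Y_0=1)=1/2$ at $\tau=0$. The resulting field is stationary and separated, and $|b_s-\frac12|\le q$.

Put $\varepsilon=q\tau p^{-D}/(1+|S\setminus S_0|)$. Conditioning on $G_0$ and on $G_{W_s}$ gives (10). For sufficiently small $\varepsilon_0$, all the probabilities used are valid and $b_s+\varepsilon T_s\in[\frac14,\frac34]$. ∎

### B.4 Theorems 3 and 1(b)

Take the test family given by Lemmas 3 and 4.

*Theorem 3.* Fix $\delta=1/10$ and $q=1/8$. The class in Lemma 2 has at most $2^d$ members, so its VC dimension is at most $d$. If $V<\infty$ and $n\ge d/(44J\varepsilon_0^2)$, then
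$$\mathcal E_n(\mathcal H,0)\ge\frac12\sqrt{\frac{Vd}{88n}}\ge\frac1{19}\sqrt{\frac{Vd}n}.$$
The numbers $J$ and $\varepsilon_0$ depend only on $\nu$ and $K$. If $V=\infty$, then $J=0$, and Lemma 2 with $d=1$ gives $\mathcal E_n(\mathcal H,0)\ge\varepsilon_0/2$ for all $n$. ∎

*Theorem 1(b).* Let $X=G$. Under $P_\varepsilon$, the target is $\theta_\varepsilon=2\varepsilon\,\mathbb E\,G_0\psi(G_0)$. If $V=\infty$, the law of a bag does not depend on $\varepsilon$ but $\theta_\varepsilon$ does. So no estimator is unbiased.

If $V<\infty$, the chi-squared divergence of the law of one bag under $P_\varepsilon$ from its law under $P_0$ is
$$\chi^2=\varepsilon^2\sum_s\frac{\nu_s\mathbb ET_s^2}{b_s(1-b_s)}\le\frac{4\varepsilon^2J}{1-4q^2}.$$
For any unbiased estimator $\tilde\theta$, Cauchy–Schwarz gives $\theta_\varepsilon^2\le\operatorname{Var}_{P_0}(\tilde\theta)\big((1+\chi^2)^n-1\big)$. Letting $\varepsilon\to0$ and using Lemma 3,
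$$\operatorname{Var}_{P_0}(\tilde\theta)\ge(1-4q^2)(1-\delta)\,\frac Vn .$$
Since $q$ and $\delta$ can be arbitrarily small, the supremum of the variance over the class is at least $V/n$. ∎
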